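\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_\Omega}
\newcommand{\fre}{\hat{\partial}}

\begin{document}

\title{Converse Theorems for Nonconvex Weak Sharp Minima on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karkhaneei and Mahdavi-Amiri gave a dual and a primal necessary condition for weak sharp minima of a nonconvex function on a Riemannian manifold. We determine how far these conditions are sufficient, with no regularity assumption on the function. Suppose that the boundary of the solution set is, at a dense set of its points, a strictly differentiable submanifold of finite codimension. Then, at a generic boundary point, the dual condition is necessary and sufficient and gives the exact modulus. On a separable manifold, no other closed solution set has this property for all functions. In fact, for every closed solution set we describe all the sets on which weak sharpness can fail while the dual condition holds everywhere. For the primal condition in finite dimensions, we prove a generic converse with a factor depending only on the solution set, and show that this factor is optimal. As an application, we treat semialgebraic problems and compute the generic modulus of a penalty function on a Stiefel manifold.
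\end{abstract}

\section{Introduction}

Many optimization problems on manifolds are nonsmooth and nonconvex, and their minimizers are not isolated. Exact penalties and convergence rates for such problems often rest on weak sharpness: the cost $f$ grows at least like a multiple $\alpha$ of the distance to its solution set $\Omega$. Karkhaneei and Mahdavi-Amiri \cite[Theorem 5.1]{KM} proved that a local weak sharp minimizer $p$ with modulus $\alpha$, on a Riemannian manifold $\M$ modeled on a Hilbert space, satisfies the dual condition
\begin{equation}\label{D}\tag{D}
\alpha\B_{T_p^*\M}\cap\hat N_\Omega(p)\subset\fre f(p)
\end{equation}
and, in finite dimensions (see Remark \ref{rem:inf}), the primal condition
\begin{equation}\label{P}\tag{P}
f^-(p;v)\ge\alpha\dist(v;\hat T_\Omega(p))\quad\text{for all }v\in T_p\M .
\end{equation}

For convex problems, conditions of this kind, imposed along $\Omega$, are also sufficient. This is due to Burke and Ferris \cite{BF} in Euclidean space and to Li et al.\ \cite{LMWY} on manifolds. In linear spaces, dual sufficiency has been extended to subsmooth data by Zheng and Ng \cite{ZN} (see also \cite{HHW}), and to compositions of a convex function with a submersion by Wei, Th\'era and Yao \cite{WTY}. These converses need a first-order approximation of $f$ that is uniform near $p$. Even for convex $f$, the derivative at one point can overestimate the modulus there \cite[Example 3.2]{LMY}. Han \cite{Han} recently obtained the exact modulus in finite dimensions when the directional derivative is bounded below by a positive number on the feasible unit directions, a situation in which the minimizer is isolated. The known characterizations for general functions use different information, such as slopes outside $\Omega$ \cite{AC,Kr} or derivatives with a moving base point \cite{SW}.

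Our goal is to find what \eqref{D} and \eqref{P} themselves imply for an arbitrary function. The answer depends on the boundary $E$ of $\Omega$. Call a point of $E$ \emph{smooth} if $E$ is a strictly differentiable submanifold of finite codimension at that point, and let $G$ be the largest relatively open subset of $E$ in which smooth points are dense. Our main result, Theorem \ref{thm:main}, has two parts. First, at a generic point of $G$, the best constant in \eqref{D} equals the best modulus of weak sharpness. Second, if $\M$ is separable, the sets on which weak sharpness can fail while \eqref{D} holds everywhere are exactly the closed sets $Z\subset E$ with $Z\cap G$ nowhere dense in $E$. Thus neither the geometric hypothesis nor the word ``generic'' can be removed. Theorem \ref{thm:primal} gives the optimal generic converse of \eqref{P} for every closed set in finite dimensions. We are not aware of earlier results of this type, even in $\RR^n$.

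The positive statements use a classical principle: by Baire's theorem, a pointwise first-order estimate becomes locally uniform at a generic point. For tangent cones, this goes back to Choquet and was developed by Shi \cite{Shi}; see \cite{AO} for a related theorem of Shchepin and Repov\v{s}. The negative statements use a construction which adds points to $\Omega$ without changing its Fr\'echet normal cone at \emph{any} point of $\Omega$.

Sections 2 and 3 collect preliminaries and introduce smooth points. Section 4 contains the construction just mentioned. In Section 5 we prove the converse theorems, and in Section 6 we apply them. Section 7 concludes.

\section{Preliminaries on Metric and Linear Spaces}

Let $(M,d)$ be a metric space. We write $\B(p,r)$ for a closed ball and $d_S:=\dist(\cdot;S)$. Throughout, $\Omega\ne M$ is a nonempty closed set, $E$ is its boundary, and $\F$ is the class of all functions $f\colon M\to[0,\infty]$ with $f^{-1}(0)=\Omega$. No semicontinuity is assumed. A constrained problem with solution set $\Omega$ takes this form after subtracting the optimal value and adding the indicator function of the feasible set.

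\begin{definition}[sharpness modulus]
Let $f\in\F$. A point $p\in\Omega$ is a \emph{local weak sharp minimizer} with modulus $\alpha>0$ if $f\ge\alpha d_\Omega$ near $p$. For $p\in E$, set
\[
\mu_f(p):=\liminf_{u\to p,\ u\notin\Omega}\frac{f(u)}{d_\Omega(u)} .
\]
\end{definition}

Interior points of $\Omega$ are trivially local weak sharp minimizers. A point $p\in E$ is one if and only if $\mu_f(p)>0$, and then $\mu_f(p)$ is the supremum of its moduli. Hence $\mu_f$ is lower semicontinuous (l.s.c.) on $E$.

For subsets of $E$, topological terms refer to the relative topology. A property holds \emph{generically} if it fails only on a meager set. We recall some standard facts.

\begin{proposition}[see \cite{Ke,Ox}]\label{pro:baire}
In a metric Baire space, the following hold.
\begin{enumerate}
\item[(i)] Given countably many closed sets, a generic point is interior to each of them that contains it.
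\item[(ii)] A real l.s.c.\ function is continuous at a generic point.
\item[(iii)] A real Borel function has a continuous restriction to some dense $G_\delta$ set.
\item[(iv)] A locally meager set is meager.
\end{enumerate}
\end{proposition}

A map $h$ between Hilbert spaces is \emph{strictly differentiable} at $x$, with derivative $L$, if $h(x_1)-h(x_2)-L(x_1-x_2)=o(|x_1-x_2|)$ as $x_1,x_2\to x$. Such points $x$ form a $G_\delta$ set. Indeed, they are the points having, for each $m$, a neighborhood on which $h$ minus some bounded linear map is $1/m$-Lipschitz. The inverse function theorem for strict derivatives \cite{Ni} gives the following.

\begin{proposition}[implicit functions]\label{pro:ift}
Let $h$ map a neighborhood of $0$ in a Hilbert space into $\RR^\ell$. Suppose that $h(0)=0$ and that $h$ has a surjective strict derivative $L$ at $0$. Put $X:=\ker L$ and $Y:=X^\perp$. Then, near $0$, the set $h^{-1}(0)$ is the graph of a map $g$ from a neighborhood of $0$ in $X$ into $Y$, with $g(0)=0$ and strict derivative $0$ at $0$. In particular, $g$ is Lipschitz near $0$.
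\end{proposition}

\section{Variational Notions on Riemannian Manifolds}

From now on, the metric space is a connected Riemannian manifold $\M$, modeled on a Hilbert space $(\HH,|\cdot|)$, with its Riemannian distance $d$. Since $d$ is a length metric, $d_\Omega=d_E$ outside $\Omega$.

When working in a chart, we identify points with their images and covectors with elements of $\HH$. We write $\|\cdot\|_p$ for the Riemannian norm at $p$. Then
\begin{equation}\label{eq:loc}
d(u,v)=(1+o(1))\|u-v\|_p\quad\text{as }u,v\to p .
\end{equation}
For exponential charts, this is shown in the proof of the local distance lemma \cite[Lemma 4.1]{KM}. It passes to other charts because transition maps are strictly differentiable. Thus charts are locally bi-Lipschitz, and $E$ is locally complete, hence a Baire space. A chart is \emph{centered} at $p$ if $p=0$ and $|\cdot|=\|\cdot\|_p$ in it.

Let $f(p)$ be finite and $p\in S\subset\M$. In a chart, the Fr\'echet subdifferential, Fr\'echet normal cone, contingent derivative and contingent cone are
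\begin{align*}
\fre f(p)&:=\{e: f(u)\ge f(p)+\langle e,u-p\rangle-o(|u-p|)\text{ as }u\to p\},\\
\hat N_S(p)&:=\{e:\langle e,q-p\rangle\le o(|q-p|)\text{ as }q\to p,\ q\in S\},\\
f^-(p;v)&:=\liminf_{t\downarrow0,\ w\to v}\,(f(p+tw)-f(p))/t,\\
\hat T_S(p)&:=\{v: p+t_iv_i\in S\text{ for some }t_i\downarrow0,\ v_i\to v\}.
\end{align*}
As objects on $T_p^*\M$ and $T_p\M$, they do not depend on the chart. Balls and distances in these two spaces refer to the Riemannian norm.

\begin{proposition}[{\cite[Theorems 4.1 and 4.2]{KM}}]\label{pro:km}
For $p\in S\subset\M$, we have $\fre d_S(p)=\hat N_S(p)\cap\B_{T_p^*\M}$. If $\dim\M<\infty$, then also $d_S^-(p;v)=\dist(v;\hat T_S(p))$ for all $v$.
\end{proposition}

\subsection{Smooth Boundary Points}

\begin{definition}[smooth point]
A point $p\in E$ is \emph{smooth} if, near $p$, the set $E$ is the zero set of a map into some $\RR^\ell$, $1\le\ell<\infty$, which has a surjective strict derivative at $p$. We denote by $R$ the set of smooth points, and by $G$ the interior of $\cl R$ in $E$.
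\end{definition}

\begin{lemma}\label{lem:res}
A generic point of $G$ is smooth.
\end{lemma}

\begin{proof}
Let $p\in R$. By Proposition \ref{pro:ift}, in a chart centered at $p$, the set $E$ is locally the graph of a Lipschitz map $g$ from $X$ to a finite-dimensional space $Y$. We claim that a point $p'=(x',g(x'))$ of this graph is smooth if and only if $g$ is strictly differentiable at $x'$.

For sufficiency, use the map $(x,y)\mapsto y-g(x)$. Conversely, let $p'$ be smooth, and let $L$ be the derivative of a defining map at $p'$. By Proposition \ref{pro:ift}, $\ker L\subset\hat T_E(p')$. Since $g$ is Lipschitz, $\hat T_E(p')\cap Y=\{0\}$. So $L|_Y$ has a left inverse $J$. The defining map vanishes on the graph, and therefore
\[
L(x_1-x_2)+L(g(x_1)-g(x_2))=o(|x_1-x_2|)\quad\text{as }x_1,x_2\to x'.
\]
Applying $J$ proves the claim.

Thus each point of $R\cap G$ has an open neighborhood in $G$ in which $R$ is a dense $G_\delta$ set. The union of these neighborhoods is open and dense in $G$, and Proposition \ref{pro:baire}(iv) completes the proof.
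\end{proof}

\begin{lemma}\label{lem:shape}
Let $p\in R$. In a chart centered at $p$, there is a nonempty compact set $\Sigma\subset\hat N_\Omega(p)\cap\B_{T_p^*\M}$ such that
\[
d_\Omega(u)\le\max_{e\in\Sigma}\langle e,u\rangle+o(|u|)\quad\text{as }u\to0 .
\]
\end{lemma}

\begin{proof}
Take $X,Y,g$ from Proposition \ref{pro:ift}. For small $r$, the part of $E$ in $Q:=\{(x,y):|x|<r,\ |y|<r\}$ is the graph of $g$ over $\{|x|<r\}$, and $|g|<r/2$ there. The set $Q\setminus E$ is connected if $\dim Y\ge2$ and has two components if $\dim Y=1$. Each component either lies in $\Omega$ or misses $\Omega$, and at least one misses $\Omega$ because $p\in E$.

Hence $\Omega\cap Q$ is either the graph or, with $\dim Y=1$, the graph together with one of its sides. Let $T$ be $X$ in the first case and the corresponding closed half-space in the second. Since $g(x)=o(|x|)$, the polar cone $T^\circ\subset Y$ lies in $\hat N_\Omega(p)$, and \eqref{eq:loc} gives $d_\Omega(u)\le\dist(u;T)+o(|u|)$. Take $\Sigma:=\{e\in T^\circ:|e|\le1\}$.
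\end{proof}

\section{Distance Functions with the Same Subdifferentials}

In this section $\M$ is separable. Fix a countable atlas $(U_k,\varphi_k)$ and a dense sequence $(e_i)$ in $\HH$. For $p\in E\cap U_k$, let $N_k(p)\subset\HH$ be the closed convex cone $\hat N_\Omega(p)$ read in the $k$th chart. Distances to $N_k(p)$ are taken in the norm $|\cdot|$.

\begin{lemma}[generic normals]\label{lem:gen}
There is a dense $G_\delta$ set $D\subset E$ with the following properties.
\begin{enumerate}
\item[(i)] For all $i,k$, the restriction of $p\mapsto\dist(e_i;N_k(p))$ to $D\cap U_k$ is continuous.
\item[(ii)] If $b\in D$ and $\psi$ is a $C^1$ function near $b$ with $d\psi(b)\in\hat N_\Omega(b)$, then $\psi(q)-\psi(q')=o(d(q,q'))$ as $q,q'\to b$ in $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the $k$th chart, for $p\in E\cap U_k$, put
\[
\lambda_m(e,p):=\sup\Big\{\frac{\max\{\langle e,q-p\rangle,0\}}{|q-p|}: q\in\Omega\cap U_k,\ 0<|q-p|<\frac1m\Big\},
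\]
with $\sup\emptyset:=0$. This function is l.s.c.\ in $p$, convex and $1$-Lipschitz in $e$, and nonincreasing in $m$. Its limit $\lambda(e,p)$ is therefore Borel in $p$, and convex and $1$-Lipschitz in $e$. It vanishes exactly when $e\in N_k(p)$. We claim that
\begin{equation}\label{eq:borel}
\dist(e;N_k(p))=\sup_n\inf_i\{|e-e_i|+n\lambda(e_i,p)\}.
\end{equation}
By continuity, each infimum can be taken over all of $\HH$, so the right side $s$ is at most the left side. Conversely, choose $w_n$ with $|e-w_n|+n\lambda(w_n,p)\le s+1/n$. A subsequence converges weakly to some $w$. Weak lower semicontinuity gives $\lambda(w,p)=0$ and $|e-w|\le s$, which proves \eqref{eq:borel}.

So the functions in (i) are Borel. By Proposition \ref{pro:baire}, there is a dense $G_\delta$ set $D$ satisfying (i) such that, in every chart of the atlas, all the functions $\lambda_m(e_i,\cdot)$ on $E\cap U_k$ are continuous at each point of $D\cap U_k$.

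Let $b\in D\cap U_k$, $e\in N_k(b)$ and $\epsilon>0$. Choose $m$ and $i$ with $\lambda_m(e,b)<\epsilon$ and $|e-e_i|<\epsilon$. For all $q'\in E$ near $b$, we have $\lambda_m(e_i,q')<2\epsilon$, and hence $\lambda_m(e,q')<3\epsilon$. Thus $\langle e,q-q'\rangle\le3\epsilon|q-q'|$ for $q,q'\in E$ near $b$. Exchanging $q$ and $q'$ bounds the absolute value. Since $C^1$ functions are strictly differentiable, (ii) follows.
\end{proof}

Near a generic nonsmooth point, one can leave $\Omega$ in a direction which finitely many given normals do not detect.

\begin{lemma}[escape lemma]\label{lem:esc}
Let $b\in D\setminus R$, and let $\psi_1,\dots,\psi_s$ be $C^1$ functions near $b$ with $d\psi_l(b)\in\hat N_\Omega(b)$. Then there are points $a_n\notin\Omega$ and $c_n\in E$, both tending to $b$, such that
\[
d(a_n,c_n)\le3d_\Omega(a_n),\qquad \psi_l(a_n)-\psi_l(c_n)=o(d(a_n,c_n))\quad(1\le l\le s).
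\]
\end{lemma}

\begin{proof}
Use a chart centered at $b$. Let $Y$ be the span of the vectors $d\psi_l(b)$, and put $X:=Y^\perp$. If $Y=\{0\}$, take any $a_n\to b$ outside $\Omega$, with almost nearest points $c_n\in E$. Otherwise, $Y$ contains a unit vector $w\in\hat N_\Omega(b)$.

By Lemma \ref{lem:gen}(ii),
\begin{equation}\label{eq:flat}
|y-y'|=o(|x-x'|)\quad\text{as }(x,y),(x',y')\to0\text{ in }E .
\end{equation}
Choose $r>0$ so that $Q:=\{(x,y):|x|\le r,\ |y|\le r\}$ lies in the chart, $|y-y'|\le|x-x'|$ on $E\cap Q$, and $\langle w,q\rangle\le|q|/2$ for $q\in\Omega\cap Q$. Then $E\cap Q$ is the graph of a $1$-Lipschitz map $g$ on a set $S\subset X$, with $g(0)=0$. Since $E\cap Q$ is complete, $S$ is closed.

If $S$ were a neighborhood of $0$ in $X$, then \eqref{eq:flat} and the map $(x,y)\mapsto y-g(x)$ would give $b\in R$. So there are $x_n\in X\setminus S$ with $|x_n|\le r$ and $x_n\to0$. Choose $x_n'\in S$ with $|x_n-x_n'|\le2\dist(x_n;S)$, and put
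\[
a_n:=(x_n,g(x_n')),\qquad c_n:=(x_n',g(x_n')).
\]
Both sequences tend to $0$. The connected set $\{x_n\}\times\{|y|\le r\}$ misses $E$. It contains $(x_n,rw)$, which lies outside $\Omega$ by the choice of $r$. Hence it misses $\Omega$, and so $a_n\notin\Omega$.

In the chart, the distance from $a_n$ to $E\cap Q$ is at least $\dist(x_n;S)\ge|a_n-c_n|/2$. By \eqref{eq:loc}, $d(a_n,c_n)\le3d_\Omega(a_n)$ for large $n$. Finally, $a_n-c_n\in X$, so strict differentiability of $\psi_l$ gives the second assertion.
\end{proof}

\begin{theorem}[enlargement with unchanged normals]\label{thm:inv}
Suppose that $\M$ is separable, $Z\subset E$ is closed, and $Z\cap G$ is nowhere dense in $E$. Then there is a countable set $A\subset\M\setminus\Omega$ with $\Omega\cap\cl A=Z$ such that, for every $p\in\Omega$,
\[
\hat N_{\Omega\cup A}(p)=\hat N_\Omega(p)\quad\text{and}\quad\fre d_{\Omega\cup A}(p)=\fre d_\Omega(p).
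\]
\end{theorem}

\begin{proof}
We may assume that $Z\ne\emptyset$. The closed set $Z\cap\cl R$ lies in the union of $Z\cap G$ and the boundary of $\cl R$ in $E$, so it is nowhere dense. After removing it from $D$, we may assume that $D\cap Z\cap R=\emptyset$. Write $E\setminus D=\bigcup_jC_j$ with closed sets $C_1\subset C_2\subset\cdots$.

\emph{Construction.} Take a sequence $(z_j)$ in $Z$ having every point of $Z$ as a cluster point. Choose $b_j\in D$ with $d(b_j,z_j)<1/j$. Put $I_j:=\{(i,k):i,k\le j,\ b_j\in U_k\}$. For $(i,k)\in I_j$, let $w_{ijk}$ be the projection of $e_i$ onto $N_k(b_j)$.

By Lemma \ref{lem:gen}(i), we can choose $0<\rho_j<1/j$ so that $B_j:=\B(b_j,\rho_j)$ has the following properties. It misses $C_j$; it misses $Z$ if $b_j\notin Z$; and, for each $(i,k)\in I_j$, it lies in $U_k$ and
\begin{equation}\label{eq:w}
|e_i-w_{ijk}|\le\dist(e_i;N_k(p))+1/j\quad\text{for all }p\in D\cap B_j .
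\end{equation}
Next, choose $a_j\notin\Omega$ and $c_j\in E\cap B_j$ with
\begin{equation}\label{eq:a}
d(a_j,b_j)\le\frac{\rho_j}{j+1},\qquad d(a_j,c_j)\le3d_\Omega(a_j).
\end{equation}
If $b_j\in Z$, then $b_j\notin R$. In that case Lemma \ref{lem:esc} allows us to require also that
\begin{equation}\label{eq:orth}
|\langle w_{ijk},\varphi_k(a_j)-\varphi_k(c_j)\rangle|\le d(a_j,c_j)/j\quad\text{for all }(i,k)\in I_j .
\end{equation}
Let $A:=\{a_j:j\ge1\}$. Since $d(a_j,z_j)\to0$, we have $\Omega\cap\cl A=Z$.

\emph{The normal cones.} The inclusion $\hat N_{\Omega\cup A}(p)\subset\hat N_\Omega(p)$ is clear, and so is equality for $p\in\Omega\setminus Z$. Let $p\in Z\cap U_k$ and $e\in N_k(p)$, and work in the $k$th chart. Consider any subsequence along which $t_j:=d(a_j,p)\to0$. We must show that $\langle e,a_j-p\rangle\le o(t_j)$.

By \eqref{eq:a}, $d(a_j,c_j)\le3t_j$ and $d(c_j,p)\le4t_j$. Since $c_j\in\Omega$, we have $\langle e,c_j-p\rangle\le o(t_j)$. It therefore suffices to prove that
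\begin{equation}\label{eq:goal}
\langle e,a_j-c_j\rangle=o(t_j).
\end{equation}
After splitting the subsequence, there are two cases.

Suppose that $p\notin B_j$ for all its indices. Then $t_j\ge j\rho_j/(j+1)\ge j\,d_\Omega(a_j)$. Hence $d(a_j,c_j)\le3t_j/j$, which gives \eqref{eq:goal}.

Suppose that $p\in B_j$ for all its indices. Then $p\notin C_j$ for arbitrarily large $j$, so $p\in D$. Also $b_j\to p$, and $b_j\in Z$ because $B_j$ meets $Z$. Fix $i$. For large $j$ we have $(i,k)\in I_j$, and \eqref{eq:w} gives $|e-w_{ijk}|\le2|e-e_i|+1/j$. With \eqref{eq:orth}, we obtain
\[
|\langle e,a_j-c_j\rangle|\le(2|e-e_i|+1/j)\,|a_j-c_j|+3t_j/j .
\]
Here $|a_j-c_j|=O(t_j)$, and $|e-e_i|$ can be made arbitrarily small. This proves \eqref{eq:goal}.

The equality of the subdifferentials now follows from Proposition \ref{pro:km}.
\end{proof}

\section{Sufficient Conditions for Nonconvex Weak Sharp Minima}

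Let $f\in\F$ and $p\in E$. Denote by $\nu_f(p)$ and $\pi_f(p)$ the suprema of the numbers $\alpha\ge0$ satisfying \eqref{D} and \eqref{P}, respectively. Denote by $\sigma_f(p)$ the supremum of the numbers $\alpha\ge0$ such that
\begin{equation}\label{eq:S}
f(u)\ge\alpha d_\Omega(u)-o(d(u,p))\quad\text{as }u\to p .
\end{equation}
Condition \eqref{eq:S} implies $\alpha\fre d_\Omega(p)\subset\fre f(p)$ and $f^-(p;\cdot)\ge\alpha d_\Omega^-(p;\cdot)$. So Proposition \ref{pro:km} gives, as in the proof of \cite[Theorem 5.1]{KM},
\begin{equation}\label{eq:chain}
\mu_f\le\sigma_f\le\nu_f,\qquad\text{and}\qquad\sigma_f\le\pi_f\le\nu_f\quad\text{if }\dim\M<\infty .
\end{equation}
The last inequality holds because $\langle e,v\rangle\le\alpha\dist(v;\hat T_\Omega(p))$ for every normal $e$ of norm at most $\alpha$, while in finite dimensions $\fre f(p)$ consists of the linear minorants of $f^-(p;\cdot)$.

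\begin{proposition}\label{pro:sigma}
For every $f\in\F$, we have $\mu_f=\sigma_f$ generically on $E$.
\end{proposition}

\begin{proof}
For rational $\alpha,\epsilon>0$ and integers $m\ge1$, put
\[
F(\alpha,\epsilon,m):=\{q\in E: f(u)\ge\alpha d_\Omega(u)-\epsilon d(u,q)\text{ whenever }d(u,q)<1/m\}.
\]
Each fixed $u$ imposes a closed condition on $q$, so these sets are closed whatever $f$ is. Let $p$ be interior to each of them that contains it, and let $\alpha<\sigma_f(p)$. For every $\epsilon$, some $F(\alpha,\epsilon,m)$ is then a neighborhood of $p$ in $E$.

For $u\notin\Omega$, choose $q\in E$ with $d(u,q)\le(1+\epsilon)d_\Omega(u)$. If $u$ is close enough to $p$, then $q\in F(\alpha,\epsilon,m)$ and $d(u,q)<1/m$. Hence $f(u)\ge(\alpha-\epsilon-\epsilon^2)d_\Omega(u)$. Thus $\mu_f(p)\ge\sigma_f(p)$, and Proposition \ref{pro:baire}(i) applies.
\end{proof}

We can now prove the main result.

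\begin{theorem}[converse of the dual condition]\label{thm:main}
Let $\Omega\ne\M$ be a nonempty closed set with boundary $E$.
\begin{enumerate}
\item[(i)] For every $f\in\F$, we have $\mu_f=\nu_f$ generically on $G$. In particular, a generic point of $G$ is a local weak sharp minimizer if and only if it satisfies \eqref{D} for some $\alpha>0$.
\item[(ii)] If $\M$ is separable, then the following are equivalent for a set $Z\subset E$.
\begin{enumerate}
\item[(a)] $Z$ is closed and $Z\cap G$ is nowhere dense in $E$.
\item[(b)] There is $f\in\F$ with $\nu_f>0$ on $E$ and $Z=\{p\in E:\mu_f(p)=0\}$.
\item[(c)] There is a Lipschitz function $f\in\F$ such that $\fre f=\fre d_\Omega$ at every point of $\Omega$, $f\ge d_\Omega$ near every point of $\Omega\setminus Z$, and
\[
\liminf_{u\to p,\ u\notin\Omega}\frac{f(u)}{d_\Omega(u)^\gamma}=0\quad\text{for all }p\in Z\text{ and }\gamma>0 .
\]
\end{enumerate}
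\end{enumerate}
\end{theorem}

\begin{proof}
For (i), by Lemma \ref{lem:res}, Proposition \ref{pro:sigma} and \eqref{eq:chain}, it suffices to show that $\sigma_f(p)\ge\nu_f(p)$ for $p\in R$. Let $0<\alpha<\nu_f(p)$, and take a centered chart and $\Sigma$ as in Lemma \ref{lem:shape}. Given $u_n\to0$ with $u_n\ne0$, choose $w_n\in\Sigma$ maximizing $\langle\cdot,u_n\rangle$. Along a subsequence, $w_n\to w\in\Sigma$. By \eqref{D}, $\alpha w\in\fre f(p)$. So, along this subsequence,
\[
f(u_n)\ge\alpha\langle w,u_n\rangle-o(|u_n|)=\alpha\langle w_n,u_n\rangle-o(|u_n|)\ge\alpha d_\Omega(u_n)-o(|u_n|).
\]
As the sequence was arbitrary, \eqref{eq:S} holds. This proves (i).

We turn to (ii). A function as in (c) has $\nu_f\ge1$ by Proposition \ref{pro:km}, so (c) implies (b). If (b) holds, then $Z$ is closed because $\mu_f$ is l.s.c., and $G\setminus Z$ is dense in $G$ by (i). This gives (a).

Assume (a), and take $A$ from Theorem \ref{thm:inv}. Let $\omega(t):=\exp(-1/t)$ for $t>0$ and $\omega(0):=0$, and define
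\[
f:=d_{\Omega\cup A}+\omega\circ d_\Omega .
\]
This function is Lipschitz and vanishes exactly on $\Omega$. Its second term has Fr\'echet derivative zero at every point of $\Omega$, so $\fre f=\fre d_{\Omega\cup A}=\fre d_\Omega$ there. Near a point of $\Omega\setminus Z$, we have $d_{\Omega\cup A}=d_\Omega$. Every point of $Z$ is a limit of points $a\in A$, and $f(a)=\omega(d_\Omega(a))$ at such points. Hence (c) holds.
\end{proof}

\begin{corollary}[solution sets admitting a converse]\label{cor:char}
If $\M$ is separable, the following are equivalent.
\begin{enumerate}
\item[(i)] Smooth points are dense in $E$.
\item[(ii)] For every $f\in\F$, we have $\mu_f=\nu_f$ generically on $E$.
\item[(iii)] For every Lipschitz $f\in\F$ satisfying \eqref{D} with $\alpha=1$ throughout $\Omega$, the local weak sharp minimizers in $E$ are dense in $E$.
\end{enumerate}
In this case, if $f\in\F$ satisfies \eqref{D} with the same $\alpha$ throughout $E$ and $0<\alpha'<\alpha$, then all points of an open dense subset of $E$ are local weak sharp minimizers with modulus $\alpha'$.
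\end{corollary}

\begin{proof}
If (i) holds, then $G=E$, which gives (ii). Clearly (ii) implies (iii). Assume (iii), and apply Theorem \ref{thm:main}(ii) to $Z:=E\setminus G$. The resulting function has no local weak sharp minimizer in $Z$. So $G$ is dense in $E$, and (i) follows. For the last assertion, use the open set $\{\mu_f>\alpha'\}$.
\end{proof}

\begin{remark}
Even if $\Omega$ is a line in the plane, every closed nowhere dense subset of $\Omega$ occurs as the set $Z$, including sets of positive length. So ``generically'' cannot be replaced by ``everywhere'' or ``almost everywhere''. If $\Omega$ is a closed $C^1$ submanifold of infinite codimension in a separable manifold, then $G=\emptyset$. In that case some Lipschitz function satisfies \eqref{D} with $\alpha=1$ throughout $\Omega$ and has no local weak sharp minimizer at all.
\end{remark}

\subsection{The Primal Condition}

\begin{remark}\label{rem:inf}
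Condition \eqref{P} is stated in \cite[Theorem 5.1]{KM} without a restriction on the dimension, but a restriction is needed. Let $\xi_0,\xi_1,\dots$ be orthonormal in $\HH$, let $\Omega:=\{0\}\cup\{(\xi_0+\xi_n)/n:n\ge1\}$, and let $f:=d_\Omega$. Then $\hat T_\Omega(0)=\{0\}$. Taking $t=2/n$ gives $f^-(0;\xi_0)\le1/\sqrt2$. So \eqref{P} fails for $\alpha=1$, although $0$ is weak sharp with modulus $1$.
\end{remark}

For the rest of this section, $\dim\M<\infty$. In a chart around $p\in E$, put
\begin{equation}\label{eq:tau}
\tau_p(v):=\dist(v;\hat T_\Omega(p))=\liminf_{t\downarrow0}d_\Omega(p+tv)/t ,
\end{equation}
where the equality comes from Proposition \ref{pro:km}. The function $\tau_p$ is positively homogeneous and $1$-Lipschitz for $\|\cdot\|_p$. By compactness of the unit sphere,
\begin{equation}\label{eq:tan}
\tau_p(c-p)=o(d(c,p))\quad\text{as }c\to p\text{ in }\Omega,
\end{equation}
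and \eqref{P} is equivalent to
\begin{equation}\label{eq:Punif}
f(u)\ge\alpha\tau_p(u-p)-o(d(u,p))\quad\text{as }u\to p .
\end{equation}

The next quantity measures how well a point outside $\Omega$ can be reached from a nearby boundary point along a nontangent direction.

\begin{definition}[primal factor]
For $p\in E$, $K\ge2$ and $u\notin\Omega$ near $p$, let
\[
\theta_K(p,u):=\sup\Big\{\frac{\tau_p(u-q)}{d_\Omega(u)}:q\in E,\ d(u,q)\le Kd_\Omega(u)\Big\},
\]
and set
\[
\kappa(p):=\sup_{K\ge2}\ \liminf_{u\to p,\ u\notin\Omega}\theta_K(p,u).
\]
\end{definition}

A change of chart alters $\theta_K(p,u)$ by $o(1)$ as $u\to p$. So $\kappa$ is determined by $\Omega$ and the metric.

\begin{theorem}[converse of the primal condition]\label{thm:primal}
Suppose that $\dim\M<\infty$ and that $\Omega\ne\M$ is nonempty and closed.
\begin{enumerate}
\item[(i)] For every $f\in\F$, we have $\kappa\pi_f\le\mu_f\le\pi_f$ generically on $E$, where $0\cdot\infty:=0$. Moreover, $\mu_f=\pi_f$ generically on $G$.
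\item[(ii)] There is a $1$-Lipschitz function $f\in\F$ which satisfies \eqref{P} with $\alpha=1$ at every point of $\Omega$, and for which $\mu_f=\kappa$ generically on $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a countable atlas $(U_k)$. In (i), the upper bound and the statement about $G$ follow from \eqref{eq:chain} and Theorem \ref{thm:main}. For the lower bound, take a countable family of continuous positively homogeneous functions $\eta$ whose restrictions are uniformly dense in the continuous functions on the unit sphere. In the $k$th chart, the sets
\[
F(\eta,m):=\{q\in E\cap U_k:f(u)\ge\eta(u-q)\text{ for all }u\in U_k\text{ with }|u-q|<1/m\}
\]
are closed in $E\cap U_k$. A generic $p\in E\cap U_k$ is interior to each of them that contains it.

For such $p$, let $0<\alpha<\pi_f(p)$ and $\epsilon>0$. Choose $\eta$ with $\alpha\tau_p-2\epsilon|\cdot|\le\eta\le\alpha\tau_p-\epsilon|\cdot|$. By \eqref{eq:Punif}, $p\in F(\eta,m)$ for some $m$. Therefore
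\[
f(u)\ge\alpha\tau_p(u-q)-2\epsilon|u-q|
\]
for all $u\in\M$ and $q\in E$ near $p$. It follows that $\mu_f(p)\ge\alpha\liminf_u\theta_K(p,u)-2\epsilon CK$, where $C$ is a Lipschitz constant of the chart near $p$. Let $\epsilon\downarrow0$, and then take suprema over $K$ and $\alpha$. This proves (i). Taking $f=d_\Omega$ shows that $\kappa\le1$ generically.

We now prove (ii). By \eqref{eq:tau}, $p\mapsto\tau_p(v)$ is Borel for each $v$. The functions $\tau_p$ are equi-Lipschitz, locally in $p$. Apply Proposition \ref{pro:baire}(iii) to a countable dense set of vectors $v$. We obtain a dense $G_\delta$ set $D\subset E$ on which $\kappa\le1$ and on which, in each chart of the atlas, $p\mapsto\tau_p$ is continuous for uniform convergence on the unit sphere. Write $E\setminus D=\bigcup_jC_j$ with increasing closed sets $C_j$.

Let $(V_j)_{j\ge2}$ list a countable base of nonempty open subsets of $E$, each infinitely often. Choose $b_j\in D\cap V_j$ with $\kappa(b_j)\le\inf_{D\cap V_j}\kappa+1/j$. Choose $0<\rho_j<1/j$ so that $B_j:=\B(b_j,\rho_j)$ misses $C_j$ and, for each $k\le j$ with $b_j\in U_k$, lies in $U_k$ and satisfies, in the $k$th chart,
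\begin{equation}\label{eq:tc}
\tau_p\le\tau_{b_j}+|\cdot|/j\quad\text{for all }p\in D\cap B_j .
\end{equation}
By the definition of $\kappa$, there is $a_j\notin\Omega$ with $d(a_j,b_j)\le\rho_j/(j+1)$ such that, in each of these finitely many charts,
\begin{equation}\label{eq:th}
\theta_j(b_j,a_j)\le\kappa(b_j)+1/j .
\end{equation}
Put $r_j:=d_\Omega(a_j)$, $s_j:=(\kappa(b_j)+1/j)r_j$, and
\[
f(u):=\min\Big\{d_\Omega(u),\ \inf_j\big(s_j+d(u,a_j)\big)\Big\}.
\]
This function is $1$-Lipschitz. It belongs to $\F$ because $s_j>0$ and $r_j\to0$. For $p\in D$, take indices $j\to\infty$ for which the sets $V_j$ contain $p$ and shrink to it. Then $a_j\to p$ and $f(a_j)/r_j\le\kappa(p)+2/j$. Hence $\mu_f\le\kappa$ on $D$.

In view of (i), it remains to check \eqref{P} with $\alpha=1$. This is trivial at interior points of $\Omega$, so let $p\in E\cap U_k$ and use the $k$th chart. We claim that, along any subsequence with $t_j:=d(a_j,p)\to0$,
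\begin{equation}\label{eq:cl}
\tau_p(a_j-p)\le s_j+o(t_j).
\end{equation}
Split the subsequence into two parts. On the part where $t_j>jr_j$, the point $a_j$ is within $o(t_j)$ of $\Omega$, so \eqref{eq:tan} gives \eqref{eq:cl}. On the part where $t_j\le jr_j$, we have $d(p,b_j)\le(j+1)d(a_j,b_j)\le\rho_j$. If this part is infinite, then $p\in D$ and $b_j\to p$. For large $j$, \eqref{eq:tc} and \eqref{eq:th} then give
\[
\tau_p(a_j-p)\le\tau_{b_j}(a_j-p)+|a_j-p|/j\le s_j+o(t_j).
\]
This proves the claim.

Finally, $f(u)$ is the infimum of $s+d(u,a)$ over the pairs $(a,s)=(a_j,s_j)$ and the pairs $(c,0)$ with $c\in\Omega$. Since $(p,0)$ is one of these pairs, only those with $d(u,a)\le d(u,p)$ matter. Uniformly over such pairs, \eqref{eq:loc}, \eqref{eq:tan} and \eqref{eq:cl} give
\[
\tau_p(u-p)\le\tau_p(a-p)+\|u-a\|_p\le s+d(u,a)+o(d(u,p)).
\]
Taking the infimum yields \eqref{eq:Punif} with $\alpha=1$.
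\end{proof}

\begin{example}
The two conditions have different converses. Let $\Omega\subset\RR^2$ be the graph of a $1$-Lipschitz function. Then $\hat T_\Omega(p)\subset\{(x,y):|y|\le|x|\}$, and choosing $q$ on the vertical line through $u$ gives $\kappa\ge1/\sqrt2$. So \eqref{P}, imposed throughout $\Omega$, forces weak sharpness on an open dense subset of $\Omega$.

Now take the function $x\mapsto\int_0^x1_S$, where both $S$ and its complement have positive measure in every interval. It is nowhere strictly differentiable, so $R=\emptyset$ by the proof of Lemma \ref{lem:res}. For this graph, \eqref{D} can hold everywhere with no local weak sharp minimizer.

If $\Omega\subset\RR$ is the Cantor set, then $\hat T_\Omega(p)=\RR$ outside a countable set, and $\kappa=0$ there. By Theorem \ref{thm:primal}(ii) and lower semicontinuity of $\mu_f$, both conditions can hold everywhere with no local weak sharp minimizer.
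\end{example}

\section{Application}

For semialgebraic problems, the geometric hypothesis is automatic and the exceptional set has lower dimension.

\begin{corollary}[semialgebraic problems]\label{cor:sa}
Let $\M$ be a semialgebraic submanifold of a Euclidean space with the induced metric, and let $f\in\F$ be semialgebraic. Then $\mu_f=\pi_f=\nu_f$ outside a semialgebraic subset of $E$ of dimension less than $\dim E$.
\end{corollary}

\begin{proof}
Partition $E$ into finitely many $C^1$ cells $S_i$ \cite[Chapter 7]{vdD}. The sets $E\cap(\cl S_i\setminus S_i)$ are closed and nowhere dense in $E$. Near any point outside them, $E$ coincides with one cell. That cell has positive codimension in $\M$, since $E$ has empty interior in $\M$. Hence $G=E$.

By \eqref{eq:loc}, Euclidean distances and differences may be used in the definitions of $\mu_f$ and $\nu_f$. So $\{\mu_f\ne\nu_f\}$ is semialgebraic. By Theorem \ref{thm:main}, it has empty interior in $E$, and therefore smaller dimension than $E$ \cite[Chapter 4]{vdD}. Now use \eqref{eq:chain}.
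\end{proof}

\begin{example}
We return to the setting of \cite[Section 6]{KM}. Let $2\le k<n$ and $\M=St(n,k)=\{U\in\RR^{n\times k}:U^TU=I_k\}$. Let $f(U):=\|U^-\|_1$ be the sum of the negative parts of the entries. Then $\Omega=E$ is the set of nonnegative matrices in $St(n,k)$, and it has dimension $n-k$. Qian, Pan and Xiao \cite{QPX} proved a local linear error bound at its points without zero rows, and Chen, He and Zhang \cite{CHZ} showed that the best global exponent is $1/2$. We compute the exact local modulus at a generic point.

Let $P\in\Omega$ have no zero row. Row $i$ has exactly one positive entry $p_i$. Let $S_a$ be the support of column $a$. Near $P$, the set $\Omega$ is a product of spheres. The normal part $W$ of a vector $V\in T_P\M$ consists of its entries outside the support of $P$, and $f^-(P;V)=\|W^-\|_1$. The matrices $W$ are subject only to the equations
\[
\sum_{i\in S_a}p_iW_{ib}+\sum_{i\in S_b}p_iW_{ia}=0\qquad(a<b),
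\]
which involve disjoint sets of entries.

Match positive and negative terms in each equation. This writes $W$ as a nonnegative combination, of total weight $\|W^-\|_1$, of normal vectors with two nonzero entries: $-1$ in a row $i$, and $p_i/p_j$ in another row $j$. Such a vector exists for every ordered pair $i\ne j$. By the triangle inequality, the minimum of $\|W^-\|_1/\|W\|_2$ is attained at one of these vectors, where $\|\cdot\|_2$ is the Frobenius norm. Hence
\[
\pi_f(P)=\frac{p_{\min}}{\sqrt{p_{\min}^2+p_{\max}^2}},\qquad p_{\min}:=\min_ip_i,\quad p_{\max}:=\max_ip_i .
\]
By Corollary \ref{cor:sa}, this number equals $\mu_f(P)$ outside a semialgebraic set of dimension less than $n-k$.
\end{example}

\section{Concluding Remarks}

We showed that the dual necessary condition of \cite{KM} gives the exact modulus at a generic point of $G$, for an arbitrary cost function. On separable manifolds, we described all the sets on which its converse can fail. For the primal condition, we found the optimal factor in a generic converse in finite dimensions. Two questions remain open: whether separability can be dropped from Theorem \ref{thm:main}(ii), and whether $\kappa=1$ at a generic point of $E$ forces smooth points to be dense.

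\end{document}
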